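# Analytic Equations for the Epi-Distance Stability of Parametrised Sums of Convex Functions in Banach Spaces

Claude

*Autonomous unpublished manuscript*

We consider sums $f_v+g_v\circ A_v$ of closed proper convex functions on arbitrary Banach spaces, for $v$ in an open subset of $\mathbb R^d$. The functions are epi-distance continuous in $v$, while the operators $A_v$ and the affine hulls of the domains are parametrised analytically. Stability means epi-distance convergence of the sums, allowing also for small shifts of $g_v$ within $\overline{\operatorname{span}}(\operatorname{dom}g_v-A_v\operatorname{dom}f_v)$. We show that near any parameter satisfying the Attouch–Brézis condition, stability is equivalent to finitely many scalar analytic equations in $v$. Consequently this condition alone implies stability outside countably many analytic hypersurfaces. No subspace is assumed to be complemented. The proof rests on a Lyapunov–Schmidt reduction that uses no projections. We apply the results to saddle-point convergence in Fenchel duality.

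## 1. Introduction

Constraint qualifications serve two purposes in convex optimization: they provide dual solutions, and they ensure that a problem is stable under perturbation. For a sum $f+g$ on a Banach space, the condition $0\in\operatorname{int}(\operatorname{dom}f-\operatorname{dom}g)$ does both. See Robinson [15] and, for the epi-distance topology of Attouch and Wets [2], the papers of Azé and Penot [3], Beer and Lucchetti [5], and Penot and Zălinescu [14]. Attouch and Brézis [1] showed that for duality the interior may be replaced by the strong quasi relative interior. This weaker condition does not ensure stability, as two coincident lines in the plane already show.

Eberhard and Wenczel [6] asked what should be added to it. They proved that $f_v+g_v$ epi-distance converges to $f_w+g_w$ when the summands converge, the Attouch–Brézis condition holds at $w$, and the subspaces $M_v=\overline{\operatorname{span}}(\operatorname{dom}f_v-\operatorname{dom}g_v)$ satisfy two further hypotheses. The subspace $M_w$ must have a closed complement, and this complement must meet $M_v$ only at the origin for $v$ near $w$. The first hypothesis may fail outside Hilbert space, and the second must be verified at every nearby parameter. One is left with two questions. Along which parameters is a qualified problem stable? And how often does the qualification for duality fail to give stability?

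We answer both questions when the operators and the affine hulls of the domains depend analytically on finitely many parameters (Definition 3.2). The functions themselves need only vary continuously, and the Banach spaces are arbitrary. As in Robinson's theory, our notion of stability includes small shifts of the constraint, here taken in $M_v$.

If the Attouch–Brézis condition holds at $w$, we construct analytic functions $h_1,\dots,h_p$ such that the sums are stable along $v_n\to w$ if and only if eventually
$$h_1(v_n)=\dots=h_p(v_n)=0$$
(Theorem 5.3). Finitely many equations suffice even when $M_w$ has infinite codimension and no complement. When a complement exists, they are equivalent to the transversality hypothesis of [6]. We deduce that the qualified but unstable parameters lie in countably many analytic hypersurfaces (Theorem 5.4). For these families, therefore, *both additional hypotheses of* [6] *can be discarded at almost every qualified parameter*, and with only countably many exceptions when $d=1$. This is false for $C^\infty$ data. It is also false if the qualification is replaced by strong duality.

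The main difficulty is linear. For an analytic operator function $T$ such that $T(w)$ has closed range, we must show that the parameters at which $T(v)$ keeps the "rank" of $T(w)$ form an analytic set (Theorem 4.2). When the kernel and range are complemented this is classical, the equation being the vanishing of a Schur complement. Without complements, the exceptional points of analytic operator functions have been studied by Kaballo and Thijsse [11] and Słodkowski [18], and we claim no novelty for the linear result in one variable. In several variables we build the equations together with the power series solutions that they obstruct. The method borrows from Grauert's division technique [8] and the power series method of Forster and Knorr [7]. The equations play the role of Hironaka's flattener [10].

The same construction applies to the problem studied by Müller [13] for holomorphic three-term complexes of Banach spaces with closed ranges and finite-dimensional middle homology. He proved the punctured neighbourhood theorem for them in one variable. We show that the jump sets of the homology are analytic in any number of variables (Theorem 4.3). To our knowledge this was previously known only under additional hypotheses, such as the existence of complements.

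## 2. Preliminaries

All spaces are Banach spaces. They are real, except that Lemmas 2.1 and 2.2 and Section 4 allow complex scalars. Products carry the box norm, $B$ is the closed unit ball of the space in question, and $|\cdot|$ is the maximum norm on coordinate spaces. We write $L(E,F)$ for the bounded operators, $\Gamma(X)$ for the closed proper convex functions, and $\delta_C$ for the indicator of $C$. A map is *analytic* if it is locally the sum of a power series converging absolutely in norm.

For a convex set $D$, the relation $0\in\operatorname{sqri}D$ means that $\bigcup_{\lambda>0}\lambda D$ is a closed subspace. The interior of $D$ relative to its affine hull is $\operatorname{ri}D$. For subspaces $M,N$ we use the one-sided gap
$$\operatorname{gap}(M,N):=\sup\{d(x,N)\mid x\in M\cap B\}.$$
An operator $T$ is *$\kappa$-open* if each $y\in\operatorname{ran}T$ has a preimage of norm at most $\kappa\|y\|$. This holds for some $\kappa$ exactly when $\operatorname{ran}T$ is closed.

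A bounded set is *ideally convex* if it contains the sum of every convex series of its elements. The image of a closed bounded convex set under a bounded operator has this property. The next two lemmas are standard (compare [12, Chapter IV] and [15]).

**Lemma 2.1.** *Let $C$ be bounded and ideally convex, and let $D$ be bounded. If $D\subseteq C+\frac12D$, then $\frac12D\subseteq C$.*

**Proof.** Iteration gives, for $y\in D$, elements $c_n\in C$ with $y/2=\sum_{n\ge1}2^{-n}c_n$. □

**Lemma 2.2.** *Let $T_0\in L(E,F)$ be $\kappa$-open. There is $\varepsilon>0$ such that the following hold for all $T\in L(E,F)$.*

(i) $\operatorname{gap}(\operatorname{ran}T_0,\operatorname{ran}T)\le\kappa\|T-T_0\|$.

(ii) *If $\|T-T_0\|\le\varepsilon$ and $\operatorname{gap}(\ker T_0,\ker T)\le\varepsilon$, then $T$ is $4\kappa$-open.*

(iii) *If $\|T-T_0\|\le\varepsilon$ and $V\supseteq\operatorname{ran}T$ is a subspace with $\operatorname{gap}(V,\operatorname{ran}T_0)\le\varepsilon$, then $\operatorname{ran}T=V$ and $T$ is $4\kappa$-open.*

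**Proof.** Part (i) is immediate. For (ii), given $e\in E$, choose $x\in\ker T_0$ with $\|e-x\|\le\kappa\|T_0e\|$. For small $\varepsilon$,
$$d(e,\ker T)\le\kappa\|Te\|+\varepsilon(\kappa+1+\kappa\|T_0\|)\|e\|\le\kappa\|Te\|+\tfrac12\|e\|.$$
Taking the infimum over the coset $e+\ker T$ gives $d(e,\ker T)\le2\kappa\|Te\|$.

For (iii), assume $2\varepsilon(1+\kappa)\le\frac12$. Each $y\in V\cap B$ is within $2\varepsilon$ of some $T_0e$ with $\|e\|\le2\kappa$. Hence $V\cap B\subseteq T(2\kappa B)+\frac12(V\cap B)$, and Lemma 2.1 applies. □

**Lemma 2.3.** *If $f\in\Gamma(X)$ and $a\in\operatorname{dom}f$, then $\operatorname{aff}\operatorname{dom}f=a+\operatorname{ran}P$ for some Banach space $E$ and some $P\in L(E,X)$.*

**Proof.** The set $C=\{x\in B\mid f(a+x)\le f(a)+1\}$ is closed, bounded and convex. By convexity it has the same span as $\operatorname{dom}f-a$. Define $P:\ell^1(C)\to X$ by $P(t)=\sum_ct_cc$. Separating the positive and negative coefficients shows that $\operatorname{ran}P=\operatorname{span}C$. □

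## 3. Convergences and Parametrisations Used

**Definition 3.1.** For $f,f':X\to\mathbb R\cup\{+\infty\}$ and $\rho>0$, put
$$e_\rho(f,f'):=\sup\{d(z,\operatorname{epi}f')\mid z\in\operatorname{epi}f\cap\rho B\},\qquad \operatorname{haus}_\rho(f,f'):=\max\{e_\rho(f,f'),e_\rho(f',f)\},$$
where $\sup\emptyset=0$ and $d(z,\emptyset)=+\infty$. *Epi-distance convergence* $f_n\to f$ means that $\operatorname{haus}_\rho(f_n,f)\to0$ for every $\rho$. It implies epi-convergence when $f$ is closed [4].

**Definition 3.2.** Let $W\subseteq\mathbb R^d$ be open. The data $f_v\in\Gamma(X)$, $g_v\in\Gamma(Y)$, $A_v\in L(X,Y)$, for $v\in W$, are *analytically parametrised* if:

(1) $v\mapsto f_v$ and $v\mapsto g_v$ are epi-distance continuous, and $v\mapsto A_v$ is analytic;

(2) there are Banach spaces $E,E'$ and analytic maps $a,a',P,P'$ from $W$ to $X$, $Y$, $L(E,X)$, $L(E',Y)$ respectively, such that
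$$\operatorname{aff}\operatorname{dom}f_v=a_v+\operatorname{ran}P_v,\qquad\operatorname{aff}\operatorname{dom}g_v=a'_v+\operatorname{ran}P'_v.$$

These affine hulls need not be closed. Condition (2) holds for domains with interior. By Lemma 2.3 it also holds for fixed domains, and for their images under analytic families of affine maps. Thus the definition covers the programs
$$\text{minimise } f_v(x)\quad\text{subject to } A_vx-b_v\in K,$$
where $K$ is any nonempty closed convex set, $A_v$ and $b_v$ are analytic, and $f_v$ is a continuous family with fixed domain. Ordinary sums correspond to $A_v=I$.

Outside Section 4 the data are assumed to be analytically parametrised. We write
$$s_v^y(x):=f_v(x)+g_v(A_vx+y),\qquad s_v:=s_v^0,$$
$$D_v:=\operatorname{dom}g_v-A_v\operatorname{dom}f_v,\qquad M_v:=\overline{\operatorname{span}}\,D_v.$$
A parameter $v$ is *qualified* if it satisfies the Attouch–Brézis condition $0\in\operatorname{sqri}D_v$. Since $s_v^y\equiv+\infty$ for $y\notin M_v$, only shifts in $M_v$ are of interest.

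**Definition 3.3.** The sums are *stable along* $v_n\to w$ if $s_w$ is proper and $s_{v_n}^{y_n}\to s_w$ in the epi-distance sense whenever $y_n\in M_{v_n}$ and $y_n\to0$. The parameter $w$ is *stable* if this holds along every sequence converging to $w$.

At a stable parameter, $v\mapsto s_v$ is epi-distance continuous. Taking $v_n=w$ shows that every stable parameter is qualified.

**Lemma 3.4.** *Each $w\in W$ has a neighbourhood $U$, on which $\|A_v\|$ is bounded, with the following property. For every $\rho$ there is $\sigma$ such that, if $v\in U$, $\|y\|\le1$ and $(x,t)\in\operatorname{epi}s_v^y\cap\rho B$, then $t=r+r'$ with*
$$(x,r)\in\operatorname{epi}f_v\cap\sigma B,\qquad(A_vx+y,r')\in\operatorname{epi}g_v\cap\sigma B.$$

**Proof.** Fix $x_0$ with $b=f_w(x_0)$ finite. Choose $\varepsilon\in(0,\frac12)$ so that $f_w>b-1$ on $x_0+3\varepsilon B$. For $v$ near $w$, epi-distance convergence gives $f_v>b-2$ on $x_0+2\varepsilon B$. It also gives $x_v\in x_0+\varepsilon B$ with $f_v(x_v)\le b+1$. By convexity,
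$$f_v(x)\ge b-2-3\|x-x_v\|/\varepsilon\qquad(x\in X).$$
The same argument applies to $g_v$. Both families are therefore uniformly bounded below on bounded sets, and we may take $r=f_v(x)$. □

## 4. Analytic Families of Operators with Closed Range

In this section $\mathbb K$ is $\mathbb R$ or $\mathbb C$. We try to continue vectors of $\ker T(0)$ to solutions of $T(v)\xi(v)=0$. The following proposition says that finitely many scalar components of the resulting errors control all of the errors.

**Proposition 4.1.** *Let $T$ be an analytic $L(E,F)$-valued function near $0\in\mathbb K^d$, with $N:=\operatorname{ran}T(0)$ closed. Let $m\ge1$, and let $\mathcal X$ be a nonempty bounded set of linear maps $\mathbb K^m\to\ker T(0)$. Then there are a neighbourhood $U$ of $0$, a constant $C$, analytic maps $\xi_x:U\to L(\mathbb K^m,E)$ for $x\in\mathcal X$, and finitely many $x_1,\dots,x_p\in\mathcal X$ and $y_1^*,\dots,y_p^*\in N^\perp$, with the following property. If the $p\times m$ matrix $h(v)$ is defined by*
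$$h(v)u:=\big(\langle y_j^*,T(v)\xi_{x_j}(v)u\rangle\big)_{j=1}^p,\tag{4.1}$$
*then for all $x\in\mathcal X$, $v\in U$ and $u\in\mathbb K^m$,*
$$\|\xi_x(v)-x\|\le C|v|,\qquad\|T(v)\xi_x(v)u\|\le C|h(v)u|.\tag{4.2}$$

**Proof.** Write $T(v)=\sum T_\alpha v^\alpha$, and let $T_0$ be $\kappa$-open. Let $\Lambda$ be the set of monomials $v^\alpha u_l$, where $\alpha\in\mathbb N_0^d$ and $1\le l\le m$. Choose $\lambda_1,\dots,\lambda_d>1$ and $\mu_1,\dots,\mu_m\in(0,1)$, jointly linearly independent over $\mathbb Q$. Order $\Lambda$ by the weights
$$\omega(v^\alpha u_l):=\lambda\cdot\alpha+\mu_l.$$
The weights are distinct and each monomial has finitely many predecessors. The monomials $u_l$ precede all others, and multiplication by $v^\alpha$ preserves the order.

*Step 1: the formal construction.* We shall construct formal series
$$\xi_x=\sum_{\pi\in\Lambda}\xi_{x,\pi}\pi,\qquad q_{x,i}=\sum_\alpha q_{x,i,\alpha}v^\alpha,\qquad\gamma_i=\pi_i+\sum_{\pi>\pi_i}\gamma_{i,\pi}\pi,$$
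with coefficients in $E$, $F$ and $\mathbb K$ respectively, such that
$$T\xi_x=\sum_i\gamma_iq_{x,i}\qquad(x\in\mathcal X),\tag{4.3}$$
$$\gamma_i=\langle y_i^*,T\xi_{x_i}\rangle-\sum_{j<i}c_{ij}\gamma_j.\tag{4.4}$$
Here the $c_{ij}$ are scalar polynomials in $v$. The indices $i$, with their data $\pi_i,x_i,y_i^*,c_{ij}$, are introduced as the construction proceeds.

Initially there are no indices. Let $\xi_{x,u_l}$ be the image under $x$ of the $l$-th basis vector. Then (4.3) holds at the monomials $u_l$.

Let $\pi$ be a later monomial. Suppose that indices $1,\dots,k$ have been introduced, with $\pi_i<\pi$. Suppose also that $\xi_{x,\sigma}$ and $\gamma_{i,\sigma}$ are defined for $\sigma<\pi$, that $q_{x,i,\alpha}$ is defined when $v^\alpha\pi_i<\pi$, and that both identities hold at all monomials before $\pi$.

First define $\gamma_{1,\pi},\dots,\gamma_{k,\pi}$, in that order, by (4.4). The unknown $\xi_{x_i,\pi}$ does not enter, because $y_i^*\circ T_0=0$. Next let $r_{x,\pi}$ be the coefficient of $\pi$ in
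$$(T-T_0)\xi_x-\sum_{i\le k}(\gamma_i-\pi_i)q_{x,i}.\tag{4.5}$$
It involves only coefficients already defined. Identity (4.3) at $\pi$ now reads
$$T_0\xi_{x,\pi}+r_{x,\pi}=\sum_{i,\alpha:\ v^\alpha\pi_i=\pi}q_{x,i,\alpha}.$$
We satisfy it for all $x\in\mathcal X$ simultaneously, in one of three ways.

(a) *Some $\pi_i$ divides $\pi$.* Choose one representation $\pi=v^\alpha\pi_i$ and put $q_{x,i,\alpha}=r_{x,\pi}$. Set the other terms on the right, and $\xi_{x,\pi}$, equal to zero.

(b) *No $\pi_i$ divides $\pi$, and $r_{x,\pi}\in N$ for every $x$.* Choose $\xi_{x,\pi}$ with $T_0\xi_{x,\pi}=-r_{x,\pi}$ and $\|\xi_{x,\pi}\|\le\kappa\|r_{x,\pi}\|$. This choice need not be linear in $x$.

(c) *No $\pi_i$ divides $\pi$, and some $r_{x,\pi}$ lies outside $N$.* Introduce the index $i=k+1$ with $\pi_i=\pi$. Since $N$ is closed, we can choose $x_i\in\mathcal X$ and $y_i^*\in N^\perp$ with $\langle y_i^*,r_{x_i,\pi}\rangle=1$. Put
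$$c_{ij}:=\sum_{\alpha:\ v^\alpha\pi_j<\pi}\langle y_i^*,q_{x_i,j,\alpha}\rangle v^\alpha\qquad(j<i).$$
By (4.3), the right side of (4.4) for this new index has zero coefficients before $\pi$. Its coefficient at $\pi$ is $\langle y_i^*,r_{x_i,\pi}\rangle=1$, as required. Finally put $q_{x,i,0}=r_{x,\pi}$ and $\xi_{x,\pi}=0$ for all $x$.

This completes the recursion. No $\pi_i$ is divisible by an earlier one. By Dickson's lemma, every infinite sequence of monomials in finitely many variables has a term divisible by an earlier term. Hence case (c) occurs only finitely often, say $p$ times. Solving the triangular system (4.4) gives polynomials $b_{ij}(v)$ with
$$\gamma_i=\sum_{j\le i}b_{ij}\langle y_j^*,(T-T_0)\xi_{x_j}\rangle.\tag{4.6}$$

*Step 2: convergence.* Let $\theta$ be the largest of $u_1,\dots,u_m,\pi_1,\dots,\pi_p$, and let $\beta$ be the weight of its successor. Choose $\varepsilon\in(0,1]$ no larger than any positive difference between two weights that are at most $\beta$. Split the series as
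$$\xi_x=\bar\xi_x+\xi'_x,\qquad q_{x,i}=\bar q_{x,i}+q'_{x,i},\qquad\gamma_i=\bar\gamma_i+\gamma'_i,$$
where a bar denotes the terms defined at stages up to and including $\theta$. The barred series are polynomials of bounded degree. Their coefficients are bounded uniformly in $x$, by induction over these finitely many stages.

Fix $t_0\in(0,1]$ with $\sum\|T_\alpha\|t_0^{\lambda\cdot\alpha}<\infty$. For $0<t\le t_0$ and $\nu\in\Lambda$ with $\nu\ge\theta$, define
$$[z]_\nu:=\sum_{\theta<\pi\le\nu}\|z_\pi\|t^{\omega(\pi)},\qquad R_\nu:=\sup_x\Big[\sum_\pi r_{x,\pi}\pi\Big]_\nu,\qquad H_\nu:=\max_i[\gamma_i]_\nu,$$
with $H_\nu=0$ if $p=0$. Only cases (a) and (b) occur after $\theta$, so
$$[\xi'_x]_\nu\le\kappa R_\nu,\qquad\sum_i[\pi_iq'_{x,i}]_\nu\le R_\nu.\tag{4.7}$$

Let $\nu>\theta$, and let $\nu^-$ be its predecessor. The constants below are independent of $x$, $t$ and $\nu$. We use two elementary bounds. First, $\sum_{\alpha\ne0}\|T_\alpha\|t^{\lambda\cdot\alpha}\le Ct$. Second, for any series $z$,
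$$[z]_\nu\le(t/t_0)^\beta\sum_\pi\|z_\pi\|t_0^{\omega(\pi)}.$$
In (4.6), apply the second bound to the contribution of $\bar\xi_{x_j}$ and the first to that of $\xi'_{x_j}$. Since $T-T_0$ has no constant term, only coefficients of $\xi'_{x_j}$ up to $\nu^-$ enter. Thus
$$H_\nu\le C(t^\beta+tR_{\nu^-}).\tag{4.8}$$

After stage $\theta$, the series (4.5) is the sum of the four series
$$(T-T_0)\bar\xi_x-\sum_i(\bar\gamma_i-\pi_i)\bar q_{x,i},\qquad(T-T_0)\xi'_x,\qquad-\sum_i\gamma'_i\bar q_{x,i},\qquad-\sum_i(\gamma_i-\pi_i)q'_{x,i}.$$
The seminorms $[\cdot]_\nu$ of the first three are at most $Ct^\beta$, $CtR_{\nu^-}$ and $CH_\nu$ respectively. A term $\gamma_{i,\sigma}q_{x,i,\alpha}v^\alpha\sigma$ contributing to the fourth has $\pi_i<\sigma\le\nu$ and $\theta<v^\alpha\pi_i<\nu$. Moreover,
$$\sum_{\pi_i<\sigma\le\nu}|\gamma_{i,\sigma}|\,t^{\omega(\sigma)-\omega(\pi_i)}\le Ct^\varepsilon+t^{-\omega(\theta)}H_\nu.$$
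Together with (4.7), these estimates give
$$R_\nu\le C\Big(t^\beta+H_\nu+\big(t^\varepsilon+t^{-\omega(\theta)}H_\nu\big)R_{\nu^-}\Big).\tag{4.9}$$

Take the same $C$ in (4.8) and (4.9). Put $C_1=2C(1+2C)$, and fix $t\le t_0$ with $C_1t^\varepsilon\le1$. We claim that $R_\nu\le C_1t^\beta$ for all $\nu\ge\theta$. This is true of $R_\theta=0$. If it holds at $\nu^-$, then (4.8) gives $H_\nu\le2Ct^\beta$. Since $\beta-\omega(\theta)\ge\varepsilon$, (4.9) now gives
$$R_\nu\le C(1+2C)(1+C_1t^\varepsilon)t^\beta\le C_1t^\beta,$$
which proves the claim.

By (4.7) and (4.8), all the series converge absolutely for $|v_j|\le t^{\lambda_j}$, with bounds uniform in $x$. Let $U$ be the interior of this set. The first inequality of (4.2) follows. By (4.6) we have $|\gamma_i(v,u)|\le C|h(v)u|$, and (4.3) then gives the second. If $p=0$, then $T\xi_x=0$ for all $x$, and we may instead take $p=1$ and $y_1^*=0$. □

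**Theorem 4.2.** *Let $T$ be an analytic $L(E,F)$-valued function near $w\in\mathbb K^d$, with $\operatorname{ran}T(w)$ closed. There are a neighbourhood $U$ of $w$, constants $\kappa,c>0$ and an analytic map $h:U\to\mathbb K^p$ with $h(w)=0$, such that for $v\in U$:*

(i) *if $h(v)=0$, then $T(v)$ is $\kappa$-open;*

(ii) *if $h(v)\ne0$, then $\operatorname{gap}(\operatorname{ran}T(v),\operatorname{ran}T(w))>c$.*

**Proof.** Assume $w=0$. Apply Proposition 4.1 with $m=1$ and with $\mathcal X$ the unit ball of $\ker T(0)$.

If $h(v)=0$, then (4.2) gives $\xi_x(v)\in\ker T(v)$ for all $x\in\mathcal X$. Hence $\operatorname{gap}(\ker T(0),\ker T(v))\le C|v|$. After shrinking $U$, Lemma 2.2(ii) gives (i).

If $h(v)\ne0$, choose $j$ with $|h_j(v)|=|h(v)|$, and put $y=T(v)\xi_{x_j}(v)$. Then $y\ne0$, and
$$\|y_j^*\|\,d(y,\operatorname{ran}T(0))\ge|\langle y_j^*,y\rangle|=|h(v)|\ge\|y\|/C.$$
This gives (ii). □

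We next record the consequence for complexes. It is not used in the later sections.

**Theorem 4.3.** *Let $E_0,E,F$ be complex Banach spaces, and let $\Omega\subseteq\mathbb C^d$ be open. Let $S:\Omega\to L(E_0,E)$ and $T:\Omega\to L(E,F)$ be holomorphic, with $T(v)S(v)=0$. Suppose that for every $v$ the range of $T(v)$ is closed and*
$$n(v):=\dim\big(\ker T(v)/\operatorname{ran}S(v)\big)<\infty.$$
*Then $\{v\in\Omega\mid n(v)\ge k\}$ is an analytic subset of $\Omega$ for every $k$.*

**Proof.** We work near a given point, taken to be $0$. Put $m=n(0)$. Adding to $E$ a one-dimensional summand on which $T$ vanishes raises $n$ by one everywhere, so we may assume $m\ge1$. Choose a linear map $\iota:\mathbb C^m\to\ker T(0)$ with $\ker T(0)=\operatorname{ran}S(0)+\operatorname{ran}\iota$. Proposition 4.1 with $\mathcal X=\{\iota\}$ provides $\xi$ and $h$. Define
$$\Phi(v)(e_0,u):=S(v)e_0+\xi(v)u,\qquad V(v):=\ker T(v)+\operatorname{ran}\xi(v).$$

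Let $e=z+\xi(v)u$ with $z\in\ker T(v)$. By (4.1), the components of $h(v)u$ are $\langle y_j^*,(T(v)-T(0))e\rangle$. So (4.2) gives $\|T(v)e\|\le C|v|\|e\|$, and a bound of the same form follows for $\|T(0)e\|$. Since $T(0)$ has closed range,
$$\operatorname{gap}(V(v),\ker T(0))\le C|v|.$$
Now $\operatorname{ran}\Phi(0)=\ker T(0)$. By Lemma 2.2(iii), for small $v$ the operator $\Phi(v)$ maps onto $V(v)$ and is $\kappa$-open with a fixed $\kappa$. Also $T(v)\xi(v)$ and $h(v)$ have the same kernel, so
$$\dim\big(V(v)/\ker T(v)\big)=\operatorname{rank}h(v).$$

Apply the construction in the proof of Theorem 4.2 to $\Phi$. By Lemma 2.2(i), alternative (ii) of that theorem cannot occur near $0$. We therefore obtain, on a common neighbourhood of $0$, holomorphic vectors $\eta_x(v)\in\ker\Phi(v)$ with $\|\eta_x(v)-x\|\le C|v|$, for $x$ in the unit ball of $\ker\Phi(0)$. Every unit vector of $\ker\Phi(v)$ is within $O(|v|)$ of $\ker\Phi(0)$, and hence within $O(|v|)$ of the span of the $\eta_x(v)$. By Riesz's lemma this span is dense in $\ker\Phi(v)$ for small $v$.

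Let $\tilde h(v)$ be the matrix, with possibly infinitely many columns, formed by the $\mathbb C^m$-components of the $\eta_x(v)$. Its columns span $\{u\mid\xi(v)u\in\operatorname{ran}S(v)\}$. Hence $\dim(V(v)/\operatorname{ran}S(v))=m-\operatorname{rank}\tilde h(v)$, and
$$n(v)=m-\operatorname{rank}h(v)-\operatorname{rank}\tilde h(v).$$
Near $0$, the set $\{n\ge k\}$ is thus empty if $k>m$. Otherwise it is the common zero set of the minors of order $m-k+1$ of $h\oplus\tilde h$. The common zero set of any family of holomorphic functions is analytic [9, Chapter 5]. □

## 5. Epi-distance Convergence of Sums

We return to analytically parametrised data. The link with Section 4 is the analytic operator function
$$T(v)(t,e,e'):=t(a'_v-A_va_v)-A_vP_ve+P'_ve'\qquad\text{on }\mathbb R\times E\times E'.\tag{5.1}$$
By Definition 3.2(2), $\operatorname{ran}T(v)=\operatorname{span}D_v$. At a qualified parameter this range is closed and equals $M_v$.

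For $R>0$ put
$$C_v(R):=\{z-A_vx\mid(x,r)\in\operatorname{epi}f_v\cap RB,\ (z,r')\in\operatorname{epi}g_v\cap RB\}.$$
These sets are bounded and ideally convex, and they increase to $D_v$ as $R\to\infty$. Given $R,\varepsilon>0$, continuity of the data gives, for $v$ near $w$,
$$C_w(R)\subseteq C_v(R+1)+\varepsilon B,\qquad C_v(R)\subseteq C_w(R+1)+\varepsilon B.\tag{5.2}$$
The next two lemmas carry the arguments of [15] and [3] over to the subspaces $M_v$.

**Lemma 5.1.** *Let $w$ be qualified. There are $\delta\in(0,1]$ and $R>0$ such that every $v$ near $w$ with $\operatorname{gap}(M_v,M_w)\le\frac18$ satisfies*
$$M_v\cap\delta B\subseteq C_v(R).\tag{5.3}$$

**Proof.** The space $M_w$ is the union of the sets $nC_w(k)$ for $n,k\in\mathbb N$. By Baire's theorem, some $\overline{C_w(k)}$ has an interior point $y_0$ relative to $M_w$. A negative multiple of $y_0$ belongs to $D_w$, so after increasing $k$ the origin is such an interior point. Lemma 2.1 removes the closure. Thus $M_w\cap4\delta B\subseteq C_w(k)$ for some $\delta\in(0,1]$.

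Put $R=k+1$, and let $y\in M_v\cap2\delta B$. Then $y$ is within $\delta/2$ of a point of $M_w\cap4\delta B$. For $v$ near $w$, (5.2) puts that point within $\delta/2$ of a point of $C_v(R)\subseteq M_v$. Hence
$$M_v\cap2\delta B\subseteq C_v(R)+(M_v\cap\delta B),$$
and Lemma 2.1 gives (5.3). □

**Lemma 5.2.** *Let $U,\rho,\sigma$ be as in Lemma 3.4, and fix $\delta\in(0,1]$ and $R>0$. There is a constant $L$ with the following property. If $v,v'\in U$, if (5.3) holds at $v'$, and if $y\in\frac\delta2B$ and $y'\in M_{v'}\cap\frac\delta2B$, then*
$$e_\rho(s_v^y,s_{v'}^{y'})\le L\big(\Delta_\sigma(v,v')+\|y-y'\|\big),$$
*where $\Delta_\sigma(v,v'):=\operatorname{haus}_\sigma(f_v,f_{v'})+\operatorname{haus}_\sigma(g_v,g_{v'})+\|A_v-A_{v'}\|$.*

**Proof.** Let $\varepsilon>\Delta_\sigma(v,v')+\|y-y'\|$ and $(x,t)\in\operatorname{epi}s_v^y\cap\rho B$. Write $t=r+r'$ as in Lemma 3.4. Choose $(x_1,r_1)\in\operatorname{epi}f_{v'}$ within $\varepsilon$ of $(x,r)$, and $(z_1,r'_1)\in\operatorname{epi}g_{v'}$ within $\varepsilon$ of $(A_vx+y,r')$. The residual $e:=z_1-A_{v'}x_1-y'$ belongs to $M_{v'}$, and
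$$\|e\|\le(2+\rho+\|A_{v'}\|)\varepsilon.$$
If $e=0$, then $(x_1,r_1+r'_1)$ is a point of $\operatorname{epi}s_{v'}^{y'}$ within $2\varepsilon$ of $(x,t)$.

Otherwise, (5.3) provides $(x_2,r_2)\in\operatorname{epi}f_{v'}\cap RB$ and $(z_2,r'_2)\in\operatorname{epi}g_{v'}\cap RB$ with
$$z_2-A_{v'}x_2=y'-\frac{\delta e}{2\|e\|}.$$
For $\lambda=\|e\|/(\|e\|+\delta/2)$ the two residuals cancel in the convex combination, so
$$(1-\lambda)(x_1,r_1+r'_1)+\lambda(x_2,r_2+r'_2)\in\operatorname{epi}s_{v'}^{y'}.$$
This point is within $2\varepsilon+2\|e\|(2R+\rho)/\delta$ of $(x,t)$, which proves the estimate. □

We can now prove the two main results.

**Theorem 5.3.** *Let $f_v,g_v,A_v$ be analytically parametrised data on Banach spaces $X,Y$, and suppose that*
$$0\in\operatorname{sqri}(\operatorname{dom}g_w-A_w\operatorname{dom}f_w).$$
*There are an open neighbourhood $U$ of $w$, a number $\delta>0$ and an analytic map $h:U\to\mathbb R^p$, with $h(w)=0$, whose zero set $Z$ has the following properties.*

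(i) *Every $v\in Z$ is qualified. For each $\rho$ there are $L$ and $\sigma$ such that*
$$\operatorname{haus}_\rho(s_v^y,s_{v'}^{y'})\le L\big(\Delta_\sigma(v,v')+\|y-y'\|\big)$$
*for all $v,v'\in Z$ and all $y\in M_v$, $y'\in M_{v'}$ of norm at most $\delta/2$.*

(ii) *If $v_n\to w$ with $v_n\in U\setminus Z$, there are $y_n\in M_{v_n}$ such that $y_n\to0$ and $s_{v_n}^{y_n}\to+\infty$ uniformly on bounded sets.*

*In particular, the sums are stable along $v_n\to w$ if and only if $h(v_n)=0$ for all large $n$.*

**Proof.** Apply Theorem 4.2 to (5.1). For $v\in Z$ we have $\operatorname{ran}T(v)=M_v$, and Lemma 2.2(i) gives
$$\operatorname{gap}(M_v,M_w)\le\kappa\|T(v)-T(w)\|.\tag{5.4}$$
For $v\in U\setminus Z$ we have
$$\operatorname{gap}(M_v,M_w)>c.\tag{5.5}$$
After shrinking $U$, (5.4) and Lemma 5.1 show that (5.3) holds throughout $Z$ with fixed $\delta$ and $R$. Thus every point of $Z$ is qualified. Applying Lemma 5.2 in both directions completes (i).

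For (ii), use (5.5) to choose unit vectors $e_n\in M_{v_n}$ with $d(e_n,M_w)>c$. By (5.2), for each fixed $k$,
$$\varepsilon_n(k):=\sup\{d(y,M_w)\mid y\in C_{v_n}(k)\}\to0.$$
Choose $k_n\to\infty$ so slowly that $\varepsilon_n(k_n)\to0$, and put
$$y_n:=\big(\varepsilon_n(k_n)/c+1/n\big)e_n.$$
Then $y_n\to0$ and $y_n\notin C_{v_n}(k_n)$. Fix $\rho$, and let $\sigma$ be given by Lemma 3.4. For large $n$, a point $x\in\rho B$ with $s_{v_n}^{y_n}(x)\le\rho$ would give $y_n\in C_{v_n}(\sigma)\subseteq C_{v_n}(k_n)$. So $s_{v_n}^{y_n}>\rho$ on $\rho B$ for all large $n$.

The last assertion follows from (i) with $(v',y')=(w,0)$, and from (ii) applied to a subsequence. □

**Theorem 5.4.** *For analytically parametrised data, let $Q\subseteq W$ be the set of qualified parameters and $G\subseteq Q$ the set of stable parameters. Then $G$ is open, and $Q\setminus G$ is contained in countably many real-analytic submanifolds of $W$ of codimension one.*

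*In particular, $v\mapsto f_v+g_v\circ A_v$ is epi-distance continuous at every point of $Q$ outside a meagre Lebesgue null set. When $d=1$ the exceptional set is countable.*

**Proof.** By Theorem 5.3, a point $w\in Q$ is stable exactly when its map $h$ vanishes on a neighbourhood of $w$. Part (i) of that theorem shows that every interior point of $Z$ is stable. Hence $G$ is open.

The set $Q$ is the union of the sets
$$Q_k:=\{v\in Q\mid T(v)\text{ is }k\text{-open}\},\qquad k\in\mathbb N.$$
For $w\in Q_k$, take $U,h,c$ from the preceding proof. Choose an open ball $U_w\subseteq U$ about $w$ on which $k\|T(v)-T(w)\|\le c$. By Lemma 2.2(i) and (5.5), $h$ vanishes on $Q_k\cap U_w$. Countably many of these balls cover $Q_k$.

If $h\equiv0$ on $U_w$, then $U_w\subseteq G$. Otherwise some component $h_j$ vanishes only to finite order at each of its zeros in $U_w$. Each such zero lies on one of the countably many submanifolds
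$$\{v\in U_w\mid\partial^\alpha h_j(v)=0,\ \nabla\partial^\alpha h_j(v)\ne0\}.$$
Together these submanifolds cover $Q\setminus G$. □

The next result identifies our equations with the transversality hypothesis of [6] when a complement exists. It also gives a case in which they characterise convergence of the unshifted sums.

**Proposition 5.5.** *Let $w$ and $h$ be as in Theorem 5.3.*

(i) *If $M_w$ has a closed complement $N$, then for $v$ near $w$ we have $h(v)=0$ if and only if $M_v\cap N=\{0\}$.*

(ii) *Suppose that $\operatorname{aff}\operatorname{dom}f_v$ and $\operatorname{aff}\operatorname{dom}g_v$ are closed and independent of $v$, and that $A_wx_0\in\operatorname{ri}\operatorname{dom}g_w$ for some $x_0\in\operatorname{ri}\operatorname{dom}f_w$. If $v_n\to w$, then $s_{v_n}\to s_w$ if and only if $h(v_n)=0$ for all large $n$.*

**Proof.** (i) The unit vectors of $N$ are bounded away from $M_w$, so (5.4) gives one implication. For the other, let $\Pi$ be the projection onto $M_w$ along $N$. By Lemma 2.2(iii), for $v$ near $w$ the operator $\Pi T(v)$ is $\kappa'$-open with a fixed $\kappa'$. If $M_v\cap N=\{0\}$, then $\Pi$ is injective on $\operatorname{ran}T(v)$, so $T(v)$ is $\kappa'\|\Pi\|$-open. By Lemma 2.2(i), this excludes (5.5) for $v$ near $w$.

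(ii) Only necessity needs proof, so suppose $s_{v_n}\to s_w$. Let $X_0,Y_0$ be the subspaces parallel to the two affine hulls, and define $J(v)(x,z)=z-A_vx$ on $X_0\times Y_0$. Whenever $s_v$ is proper we have $0\in D_v$, and so $\operatorname{ran}J(v)=\operatorname{span}D_v$.

A closed convex function is continuous on the relative interior of its domain, relative to the affine hull, when that hull is closed. Hence for some $\varepsilon>0$ the values $s_w(x_0+x)$ are bounded above for $(x,z)\in\ker J(w)\cap\varepsilon B$. Epi-distance convergence provides points of $\operatorname{dom}s_{v_n}$ approaching $x_0+x$ and $x_0$, uniformly in such $x$. Their difference $x_n$ satisfies $(x_n,A_{v_n}x_n)\in\ker J(v_n)$. Thus $\operatorname{gap}(\ker J(w),\ker J(v_n))\to0$. Parts (ii) and (i) of Lemma 2.2 give $\operatorname{gap}(M_{v_n},M_w)\to0$, and (5.5) completes the proof. □

The following examples show that the theorems are sharp in several respects.

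**Example 5.6.** Let $X=\mathbb R$, $Y=\mathbb R^p$, $f_v=0$, $g_v=\delta_{\{0\}}$ and $A_vx=x\,h(v)$. Every parameter is qualified. The sum is $0$ when $h(v)=0$, and is $\delta_{\{0\}}$ otherwise. Thus every germ of a real-analytic set occurs as $Z$.

If $h$ is merely $C^\infty$, its zero set can be any closed nowhere dense set, including one of positive measure. The sum is then discontinuous at every point of that set.

**Example 5.7.** Let $K\subset W=(0,1)$ be a Cantor set of positive measure, and put $c(v)=(\cos v,\sin v)$. Define
$$C:=\operatorname{conv}\big((c([0,1])\times\{0\})\cup(c(K)\times\{1\})\big)\subset\mathbb R^2\times\mathbb R.$$
The data $f_v=\delta_C$, $g_v=\delta_{\{c(v)\}}$, $A_v(z,t)=z$ are analytically parametrised. The sum is the indicator of $\{c(v)\}\times[0,1]$ for $v\in K$, and of $\{(c(v),0)\}$ otherwise. It is discontinuous at each point of $K$.

Nevertheless, strong duality with dual attainment holds at every $v$, even after a linear term is added to $f_v$. Indeed, $0\le t\le1$ on $C$, and for each $v\notin K$ there is $\lambda$ with $t\le\lambda(1-\langle c(v),z\rangle)$ on $C$. These inequalities supply the multipliers. So strong duality cannot replace the qualification in Theorem 5.4.

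**Example 5.8.** Every nonempty countable compact set $K\subset\mathbb R$ occurs as $Q\setminus G$, with $Q=W=\mathbb R$. It suffices to find a Hilbert space operator $S$ whose spectrum is $K$ and consists of eigenvalues, and such that every $S-v$ has closed range. We then take $f_v=0$, $g_v=\delta_{\{0\}}$ and $A_v=S-v$.

We use induction on the Cantor–Bendixson rank, finite sets being trivial. By finite direct sums and translation, assume that the last nonempty derived set of $K$ is $\{0\}$. Split $K\setminus\{0\}$ into compact sets $K_n$ of smaller rank, with $r_n=\max_{v\in K_n}|v|\to0$. Let $S_n$ be the corresponding operators. Rota's equivalent Hilbert norm $(\sum_{k\ge0}(2r_n)^{-2k}\|S_n^kx\|^2)^{1/2}$ [17] gives $\|S_n\|\le2r_n$. Hence $S'=\bigoplus S_n$ has the required properties away from $0$. The operator $S(x,x')=(x',S'x')$ retains them. It also has a nonzero kernel, and its range is the graph of $S'$, which is closed.

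## 6. Saddle-point Convergence in Fenchel Duality

The value function and the Lagrangian of the problem $\inf s_v$ are
$$\varphi_v(y):=\inf_xs_v^y(x),\qquad\mathcal L_v(x,y^*):=\inf_y\{s_v^y(x)-\langle y^*,y\rangle\}.$$
When $s_v$ is proper, $(x,y^*)$ is a saddle-point of $\mathcal L_v$ exactly when $x$ minimises $s_v$ and $y^*\in\partial\varphi_v(0)$. The saddle-value is then $\varphi_v(0)$ [16].

For analytically parametrised data we obtain a counterpart of [6, Corollary 5.8]. It requires neither a complement nor an assumed lower bound on the saddle-values.

**Corollary 6.1.** *Let $w$ and $h$ be as in Theorem 5.3, and let $v_n\to w$ with $h(v_n)=0$. Suppose that $x_n$ minimises $s_{v_n}$ and that $x_n\to\bar x$ in norm. Then $\varphi_{v_n}(0)\to\varphi_w(0)$, and there is a bounded sequence $(y_n^*)$ such that $(x_n,y_n^*)$ is a saddle-point of $\mathcal L_{v_n}$. For every weak$^*$ cluster point $\bar y^*$ of such a sequence, $(\bar x,\bar y^*)$ is a saddle-point of $\mathcal L_w$.*

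**Proof.** By Theorem 5.3, $s_{v_n}$ epi-converges to the proper function $s_w$. Hence
$$s_w(\bar x)\le\liminf_n\varphi_{v_n}(0)\le\limsup_n\varphi_{v_n}(0)\le\varphi_w(0)\le s_w(\bar x).$$
Thus $\bar x$ minimises $s_w$, and the values converge to a finite limit.

By (5.3), $\varphi_{v_n}\le2R$ on $M_{v_n}\cap\delta B$. The restriction of this convex function to $M_{v_n}$ is finite at $0$. It therefore has a subgradient there, of norm at most $(2R-\varphi_{v_n}(0))/\delta$. Extend it to $y_n^*\in Y^*$ with the same norm. Since $\varphi_{v_n}=+\infty$ off $M_{v_n}$, we have $y_n^*\in\partial\varphi_{v_n}(0)$, and the sequence is bounded.

Finally, $y^*\in\partial\varphi_v(0)$ means that
$$\varphi_v(0)+\langle y^*,z-A_vx\rangle\le r+r'\qquad\text{for all }(x,r)\in\operatorname{epi}f_v,\ (z,r')\in\operatorname{epi}g_v.$$
Any points of the two epigraphs at $w$ are norm limits of points of the epigraphs at $v_n$. As $(y_n^*)$ is bounded, we may pass to the limit in this inequality along a subnet converging weak$^*$ to $\bar y^*$. This gives $\bar y^*\in\partial\varphi_w(0)$. □

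**Remark 6.2.** Cluster points exist by the Banach–Alaoglu theorem. By Theorem 5.4, for every qualified $w$ outside countably many analytic hypersurfaces, the hypothesis $h(v_n)=0$ holds automatically for large $n$.
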